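# Enumerating Cost-Constrained Minimal Adjustment Sets with Delay $O(2^k(n+m))$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal effect can often be estimated from many covariate adjustment sets, which differ in cost and in precision. We study the problem of listing all minimal adjustment sets of cost at most $k$ or, in graph terms, all minimal $s,t$-separators of weight at most $k$. The delay of the best known algorithms, due to Korhonen and to Kenig, grows as $4^k$. We reduce this factor to $2^k$. On a causal graph with $n$ vertices and $m$ edges, our deterministic algorithm lists the sets by non-decreasing cost with delay $O(2^k(n+m))$. With polynomial overhead, it can rank them by proximity to the outcome, or list them in polynomial space. The main idea is to explore each separator from both terminals, and to abandon a search as soon as it is better continued from the other side.

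## 1 INTRODUCTION

Covariate adjustment is the standard way to remove confounding when the effect of treatments $X$ on outcomes $Y$ is estimated from observational data [Pearl, 2009]. The causal DAG determines which sets of covariates are valid for this purpose [van der Zander et al., 2019]. Even the inclusion-minimal valid sets may be exponentially many.

These sets are not equally useful. Covariates have different measurement costs, and sets that lie closer to the outcome give estimators whose asymptotic variance is no larger [Smucler et al., 2022]. For example, in the DAG with edges $x\to y$ and $x\leftarrow u\to v\to y$, both $\{u\}$ and $\{v\}$ are minimal adjustment sets. The second is closer to $y$, but the first may be cheaper. An investigator with budget $k$ therefore benefits from a ranked list of the affordable options. The efficiency of a listing algorithm is measured by its *delay*: the longest time spent before the first output, between two outputs, or after the last one.

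Kenig [2025, Theorem 3] lists the minimal adjustment sets of cost at most $k$, in order of proximity to $Y$, with delay $O(k^24^k(n+m))$. The factor $4^k$ is the bound on the number of important separators, and it also appears in the earlier algorithm of Korhonen [2020]. That bound is tight up to a polynomial factor. We show that the delay can nevertheless be reduced to its square root.

**Contributions.** In the following theorems, $D$ is a causal DAG with $n$ vertices and $m$ edges, some of whose variables may be unobserved. The sets $X,Y\subseteq V(D)$ are disjoint, $w:V(D)\to\mathbb N_{\ge1}$ is a cost function, and $k\geq 1$ is an integer. All algorithms are deterministic and print no set twice. Our main result is the following.

**Theorem 1.** The minimal adjustment sets for $X,Y$ of cost at most $k$ can be listed in order of non-decreasing cost with delay $O(2^k(n+m))$.

We write $Z_1\prec Z_2$ if $Z_1$ is strictly closer to $Y$ than $Z_2$ (see Section 3). The base 2 can be kept when the output must respect this partial order.

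**Theorem 2.** The minimal adjustment sets for $X,Y$ of cost at most $k$ can be listed with delay $O(k2^k(n+m)\log n)$ in either of the following orders.

1. $Z_1$ precedes $Z_2$ whenever $Z_1\prec Z_2$.
2. $Z_1$ precedes $Z_2$ whenever $w(Z_1)<w(Z_2)$, or $w(Z_1)=w(Z_2)$ and $Z_1\prec Z_2$.

The first order is that of Kenig's Theorem 3. Our delay is smaller by a factor of $k2^k/\log n$, so the earlier bound is preferable for this order only when $k$ is below roughly $\log\log n$. The second order is the one that Kenig describes as ideal.

Both algorithms store the sets they generate. This can be avoided when no ranking is required.

**Theorem 3.** The minimal adjustment sets for $X,Y$ of cost at most $k$ can be listed with delay $2^k(n+k)^{O(1)}$ in space $(n+k)^{O(1)}$.

Finally, call a minimal adjustment set *Pareto-optimal* if every strictly closer minimal adjustment set costs more. Kenig [2025, Theorem 1] lists these sets in total time $O(4^kk(n+m))$. Our analysis has the following by-product.

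**Theorem 4.** The Pareto-optimal sets of cost at most $k$ can be listed in order of non-decreasing cost with delay $O(k^2(n+m))$, and in total time $O(4^kk^{-3/2}(n+m))$.

Theorem 4 is only a refinement of known facts. Polynomial delay for this family is stated by Korhonen [2020, Proposition 3], and Catalan-number bounds on its size are due to Belbasi and Fürer [2021]. We prove all four theorems for minimal $s,t$-separators in arbitrary undirected graphs with positive integer vertex weights.

**Previous work on separator enumeration.** Without a budget, minimal $s,t$-separators can be listed with polynomial delay [Takata, 2010], and so can minimal adjustment sets [van der Zander et al., 2019]. With a size bound $k$, Korhonen [2020] produces the first $i$ separators in time $i\cdot\min(4^k,i)\cdot n^{O(1)}$. Kenig [2023, 2025] gives a different algorithm with the same exponential factor. An earlier preprint [Kenig, 2021] announced polynomial delay, based on a test for minimal separators under inclusion, exclusion and cardinality constraints. Kenig [2025] shows that the inclusion test is NP-complete in general and treats polynomial delay as unresolved, and we follow this later account. We know of no earlier delay bound $c^kn^{O(1)}$ with $c<4$.

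**Challenges and techniques.** As in Takata's algorithm, we describe a separator by growing its component around one terminal. A partial description commits some vertices, of total weight $j$, to the separator. Deciding whether it can be completed within the budget is NP-complete [Korhonen, 2020]. Korhonen decides it by listing important separators from the opposite terminal. The usual branching for this task [Marx, 2006, Chen et al., 2009] has two kinds of steps: one cuts a vertex, and the other increases a maximum flow. Each kind may occur $k$ times, which gives $4^k$.

We never decide whether a partial description can be completed. With weight $j$ committed, the flow can increase only $k-j$ times. We also abandon the search once it has cut vertices of weight more than $j$. This leaves about $\binom kj$ possibilities, and these numbers sum to $2^k$.

The truncated search may miss a separator. When it does, it finds a lighter one, which supplies a partial description of a missed separator from the *other* terminal with committed weight greater than $j$. Like Kenig [2025], we start new searches from every separator we print. An extremal argument on the committed weight then shows that nothing is missed permanently.

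**Organization.** Sections 2 and 3 give background on separators and adjustment sets. Section 4 proves Theorem 1, and Section 5 proves Theorem 2. Theorems 3 and 4 are proved in Sections A and B of the Appendix.

## 2 BACKGROUND: UNDIRECTED GRAPHS AND SEPARATORS

Let $G$ be an undirected graph with $n$ vertices, $m$ edges and weights $w:V(G)\to\mathbb N_{\ge1}$. For $A\subseteq V(G)$, let $w(A)=\sum_{v\in A}w(v)$, let $N(A)$ be the set of vertices outside $A$ with a neighbor in $A$, and let $N[A]=A\cup N(A)$.

For any fixed $W\subseteq V(G)$, the function $f(A)=w(N(A)\setminus W)$ is submodular:
$$f(A\cup A')+f(A\cap A')\le f(A)+f(A').\tag{1}$$
Indeed, it is the weighted coverage function $w(N[A]\setminus W)$ minus the modular function $w(A\setminus W)$.

### 2.1 MINIMAL SEPARATORS

Fix distinct non-adjacent terminals $s,t$. Throughout, $a$ and $b$ stand for $s$ and $t$ in either order. An *$s,t$-separator* is a set $S\subseteq V(G)\setminus\{s,t\}$ that meets every $s,t$-path. We write $C_a(S)$ for the component of $a$ in $G-S$, and $\mathcal S_h$ for the family of inclusion-minimal $s,t$-separators of weight at most $h$.

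**Lemma 1.** [Berry et al., 2000] An $s,t$-separator $S$ is minimal if and only if $N(C_s(S))=N(C_t(S))=S$.

**Proposition 1.** [Kenig, 2025, Proposition 1] For minimal $s,t$-separators $S$ and $T$, we have $C_a(S)\subseteq C_a(T)$ if and only if $C_b(T)\subseteq C_b(S)$.

By Lemma 1, these inclusions are strict when $S\ne T$. We write $S\preceq T$ if $C_s(S)\subseteq C_s(T)$, and $S\prec T$ if in addition $S\neq T$.

### 2.2 MINIMUM SEPARATORS

We use the following standard facts [Cygan et al., 2015, Chapter 8]. Let $A,B$ be disjoint and non-adjacent. Give infinite capacity to the vertices of $A\cup B$, and capacity $w(v)$ to every other vertex $v$. The maximum value of a flow from $A$ to $B$ equals the minimum weight of an $A,B$-separator. An augmenting path increases an integral flow by at least one, and is found in time $O(n+m)$.

One minimum separator is *farthest from $A$*: the set reachable from $A$ after its removal contains the corresponding set of every other minimum separator. It is obtained from a maximum flow in time $O(n+m)$.

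## 3 BACKGROUND: CAUSAL GRAPHICAL MODELS

A set $Z\subseteq V(D)\setminus(X\cup Y)$ is an *adjustment set* for $X,Y$ if
$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z)P(\mathbf z)$$
for every distribution $P$ that factorizes according to $D$. We consider sets with $I\subseteq Z\subseteq O$, where $O$ contains the observed covariates and $I$ is a possibly empty set of mandatory ones. Minimality is understood within this range.

A causal path from $X$ to $Y$ is *proper* if only its first vertex lies in $X$. The *forbidden* vertices are the descendants of the non-initial vertices of these paths, where each vertex counts as its own descendant. The *proper back-door graph* $D^{\rm pbd}$ is obtained by deleting the first edge of each such path. Both can be computed in linear time [van der Zander et al., 2019].

Let $V_0$ be the set of ancestors of $X\cup Y\cup I$, including these vertices, and let $H$ be the moral graph of $D^{\rm pbd}[V_0]$. Let $V_1$ consist of the non-forbidden vertices of $(V_0\cap O)\setminus(X\cup Y\cup I)$.

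**Theorem 5.** [van der Zander et al., 2019] If $I$ contains a forbidden vertex, no adjustment set contains $I$. Otherwise, the minimal adjustment sets are the sets $I\cup S$ such that $S\subseteq V_1$ is a minimal $X,Y$-separator of $H-I$.

For minimal adjustment sets, write $Z_1\preceq Z_2$ if $Z_1$ separates $Y$ from $Z_2\setminus Z_1$ in $H$. This is the proximity order of Kenig [2025]. In the setting of Smucler et al. [2022], with one treatment and one outcome, it implies that the non-parametric estimator based on $Z_1$ has asymptotic variance at most that of the one based on $Z_2$. Our proofs use only the graphical definition.

### 3.1 ADJUSTMENT SETS AS SEPARATORS IN A GRAPH OF LINEAR SIZE

The graph $H$ may have quadratically many edges. In the spirit of van der Zander and Liśkiewicz [2019], we avoid constructing its cliques.

**Proposition 2.** Suppose that $I$ has no forbidden vertex. In time $O(n+m)$ one can construct a weighted graph $G$ with terminals $s,t$ such that $S\mapsto I\cup S$ is an order isomorphism from $\mathcal S_{k-w(I)}$ to the minimal adjustment sets of cost at most $k$.

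*Proof.* Start with the vertices $V_0\setminus I$ and no edges. For each $v\in V_0$, add a new vertex adjacent to $v$ and to the parents of $v$ in $D^{\rm pbd}$, omitting members of $I$. Add $s$ adjacent to $Y$, and $t$ adjacent to $X$. The vertices of $V_1$ keep their weights, and all others receive weight $k+1$.

Two vertices of $V_0\setminus I$ are adjacent in $H$ exactly when they have a common neighbor in $G-\{s,t\}$. Hence a set $S\subseteq V_1$ separates $s$ from $t$ in $G$ exactly when it separates $Y$ from $X$ in $H-I$. Theorem 5 now gives the bijection. Moreover, $C_s(S)\subseteq C_s(T)$ holds exactly when $T\cap C_s(S)=\emptyset$, that is, when $S$ separates $Y$ from $T\setminus S$ in $H-I$. ∎

From now on we work in $G$ and write $k$ for the remaining budget. We assume that $k\ge1$ and that $s$ and $t$ are connected, since the other cases need at most one connectivity test.

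## 4 LISTING MINIMAL $s,t$-SEPARATORS BY COST

### 4.1 TRACES AND BRANCHES

An *$a$-region* is a connected vertex set containing $a$. Fix the order of all adjacency lists, and consider the following breadth-first search. Initially $a$ is kept and its neighbors are queued. Each step removes the first vertex of the queue and either *keeps* it or *cuts* it. When a vertex is kept, its previously unseen neighbors join the queue.

An *$a$-trace* $\pi$ is a finite sequence of such decisions, and $\varepsilon_a$ is the empty $a$-trace. Let $\mathrm{In}(\pi)$ and $\mathrm{Cut}(\pi)$ be the sets of kept and cut vertices, and put
$$c(\pi)=w(\mathrm{Cut}(\pi)).$$
Then $\mathrm{In}(\pi)$ is an $a$-region, and $\mathrm{Cut}(\pi)\subseteq N(\mathrm{In}(\pi))$.

The *trace of an $a$-region $R$* keeps exactly the vertices of $R$, and runs until the queue is empty. It ends with $\mathrm{In}=R$ and $\mathrm{Cut}=N(R)$. We say that $R$ *follows* $\pi$ if $\pi$ is a prefix of this trace. Equivalently, $\mathrm{In}(\pi)\subseteq R$ and $\mathrm{Cut}(\pi)\cap R=\emptyset$. In that case $\mathrm{Cut}(\pi)\subseteq N(R)$.

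**Definition 1.** A *branch* of $R$ is obtained from a prefix of the trace of $R$ that ends with a cut, by changing this last decision to a keep.

Branches are the subproblems of a partition in the style of Lawler [1972]. A minimal separator $T$ *follows* an $a$-trace if $C_a(T)$ does. The *branches of $T$* are those of $C_s(T)$ together with those of $C_t(T)$.

**Lemma 2.** Let $R$ be an $a$-region.

1. The branches of $R$ have pairwise distinct values of $c$, all smaller than $w(N(R))$. No region follows two of them.
2. If $R'\supsetneq R$ is an $a$-region and both follow $\pi$, then $R'$ follows a branch of $R$ that properly extends $\pi$.

*Proof.* Let $v_1,\dots,v_p$ be the vertices of $N(R)$ in the order in which they are cut. The $i$th branch cuts exactly $v_1,\dots,v_{i-1}$ and keeps $v_i$. This gives the first part.

The traces of $R$ and $R'$ are distinct and both end with an empty queue, so some decision differs. The first such decision comes after $\pi$, and concerns a vertex of $R'\setminus R$. The trace of $R'$ up to and including this decision is the required branch. ∎

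### 4.2 CLOSURES

Fix a $b$-trace $\beta$. An $a$-region is *$\beta$-admissible* if it is disjoint from $N[\mathrm{In}(\beta)]$. For a vertex set $R$ and a $\beta$-admissible region $A$, define
$$f_\beta(R)=w\big(N(R)\setminus\mathrm{Cut}(\beta)\big),\qquad \rho_\beta(A)=\min\{f_\beta(R): R\supseteq A\text{ is a $\beta$-admissible region}\}.$$
A region attaining this minimum is a *minimizer for $A$*. The next lemma adapts the usual uncrossing argument for important separators.

**Lemma 3.** Let $A\subseteq A'$ be $\beta$-admissible regions.

1. Some minimizer for $A$ contains all the others. We denote it by $\mathrm{cl}_\beta(A)$.
2. $\mathrm{cl}_\beta(A)\subseteq\mathrm{cl}_\beta(A')$. If $A'\not\subseteq\mathrm{cl}_\beta(A)$, then $\rho_\beta(A')>\rho_\beta(A)$.
3. The set $S=N(\mathrm{cl}_\beta(A))$ is a minimal $s,t$-separator. It satisfies $C_a(S)=\mathrm{cl}_\beta(A)$, $\mathrm{In}(\beta)\subseteq C_b(S)$, and $w(S)\le\rho_\beta(A)+c(\beta)$.

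*Proof.* Let $R$ be a minimizer for $A$, and let $R'\supseteq A$ be an admissible region. The component $R^\circ$ of $a$ in $G[R\cap R']$ is admissible, contains $A$, and satisfies $N(R^\circ)\subseteq N(R\cap R')$. Therefore $f_\beta(R\cap R')\ge f_\beta(R)$, and (1) gives
$$f_\beta(R\cup R')\le f_\beta(R').$$
The set $R\cup R'$ is an admissible region. Taking $R'$ to be another minimizer for $A$ proves part 1. Taking $R=\mathrm{cl}_\beta(A)$ and $R'=\mathrm{cl}_\beta(A')$ proves the inclusion in part 2. Clearly $\rho_\beta(A')\ge\rho_\beta(A)$. If equality holds, then $\mathrm{cl}_\beta(A')$ is a minimizer for $A$, and so $A'\subseteq\mathrm{cl}_\beta(A)$.

For part 3, put $R=\mathrm{cl}_\beta(A)$. Since $R$ is connected and admissible, $S$ is an $s,t$-separator with $C_a(S)=R$ and $\mathrm{In}(\beta)\subseteq C_b(S)$. The weight bound follows from the definition of $f_\beta$. Let $S'=N(C_b(S))\subseteq S$, and let $R'=C_a(S')\supseteq R$. The region $R'$ avoids $N[C_b(S)]$, so it is admissible. Also $N(R')\subseteq S'\subseteq S$, so it is a minimizer for $A$. Hence $R'=R$ and $S'=S$. By Lemma 1, $S$ is minimal. ∎

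**Computing closures.** If $R\supseteq A$ is admissible, then $N(R)\setminus\mathrm{Cut}(\beta)$ separates $A$ from $\mathrm{In}(\beta)$ in $G-\mathrm{Cut}(\beta)$, leaving $R$ as the component of $a$. Conversely, any such separator $W$ leaves an admissible component $R\supseteq A$ with $f_\beta(R)\le w(W)$. Thus $\rho_\beta(A)$ is a maximum flow value in $G-\mathrm{Cut}(\beta)$, and $\mathrm{cl}_\beta(A)$ is given by the minimum separator farthest from $A$. Enlarging $A$ only raises capacities, so a flow computed for $A$ can be reused for $A'$.

For a minimal separator $T$ that follows $\beta$, the region $C_a(T)$ is admissible. We define
$$T^\beta=N\big(\mathrm{cl}_\beta(C_a(T))\big).$$

**Lemma 4.** The minimal separator $T^\beta$ follows $\beta$, satisfies $C_a(T)\subseteq C_a(T^\beta)$, and has weight
$$w(T^\beta)=\min\{w(N(R)):R\supseteq C_a(T)\text{ is a $\beta$-admissible region}\}\le w(T).$$

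*Proof.* Let $R\supseteq C_a(T)$ be admissible. We have $\mathrm{Cut}(\beta)\subseteq T\subseteq N[R]$, and $\mathrm{Cut}(\beta)\cap R=\emptyset$ by admissibility. So $\mathrm{Cut}(\beta)\subseteq N(R)$, and $w(N(R))=f_\beta(R)+c(\beta)$. All claims now follow from Lemma 3(3). ∎

### 4.3 THE TRUNCATED SEARCH

The procedure in Figure 1 takes a $b$-trace $\beta$ with $c(\beta)\le k$, and grows regions from the opposite terminal $a$. The condition $c(\sigma)\le c(\beta)$ in line 5 is the truncation. By Lemma 3(3), every reported set belongs to $\mathcal S_k$.

```
Search(β):  Grow(β, ε_a)

Grow(β, α):
1  if In(α) is not β-admissible then return
2  if ρ_β(In(α)) > k − c(β) then return
3  R ← cl_β(In(α))
4  report N(R)
5  for each branch σ of R that extends α and has c(σ) ≤ c(β) do
6      Grow(β, σ)
```
*Figure 1: The truncated search.*

**Lemma 5.** Let $j=c(\beta)$. Then Search$(\beta)$ makes at most $\binom{k+2}{j+1}$ calls to Grow, and runs in time $O\big(\binom{k+2}{j+1}(n+m)\big)$.

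*Proof.* Identify a call with its argument $\alpha$. Put $d(\alpha)=\rho_\beta(\mathrm{In}(\alpha))$ if the call reaches line 3, and $d(\alpha)=k-j+1$ otherwise. A child $\sigma$ of $\alpha$ keeps all of $\mathrm{In}(\alpha)$ and a vertex outside $\mathrm{cl}_\beta(\mathrm{In}(\alpha))$. By Lemma 3(2), $d(\sigma)>d(\alpha)$.

The child starts from a copy of its parent's flow, and stops augmenting if the value exceeds $k-j$. Its own work, including the construction of its trace, is therefore $O((d(\sigma)-d(\alpha))(n+m))$. Give this child $d(\sigma)-d(\alpha)$ numbered *tokens*. We bound the total number of tokens.

Let $\alpha_0=\varepsilon_a,\alpha_1,\dots,\alpha_p$ be a path in the recursion tree, with $p\ge1$. Write $c_i=c(\alpha_i)$ and $d_i=d(\alpha_i)$. Encode the $e$th token of $\alpha_p$ by the binary word
$$0^{c_1-c_0}1^{d_1-d_0}\ \cdots\ 0^{c_{p-1}-c_{p-2}}1^{d_{p-1}-d_{p-2}}\ 0^{c_p-c_{p-1}}1^{e}.\tag{2}$$

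This word determines the token. Suppose that $\alpha_{i-1}$ has been recovered and the first $i-1$ blocks have been removed. The number of leading zeros gives $c_i$. By Lemma 2(1), this identifies $\alpha_i$, and hence $d_i$. If at most $d_i-d_{i-1}$ symbols follow these zeros, then $p=i$ and $e$ is their number. Otherwise we remove the $i$th block and continue.

Each word ends with a one, and has at most $j$ zeros and at most $k-j+1$ ones. Appending zeros until there are exactly $j$ keeps the words distinct. So the number of tokens is at most
$$\sum_{i=1}^{k-j+1}\binom{j+i}{j}=\binom{k+2}{j+1}-1.$$
Every call other than the root has a token. The root takes time $O((k+2)(n+m))$, and $k+2\le\binom{k+2}{j+1}$. ∎

The next lemma describes what happens when the truncation causes a separator to be missed.

**Lemma 6.** Let $T\in\mathcal S_k$ follow the $b$-trace $\beta$, and suppose that $T^\beta=T$. Then at least one of the following holds.

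1. Search$(\beta)$ reports $T$, in a call $\alpha$ that $T$ follows.
2. Search$(\beta)$ reports a separator $S$ with $w(S)<w(T)$ and $C_a(S)\subsetneq C_a(T)$, and $T$ follows a branch $\sigma$ of $C_a(S)$ with $c(\sigma)>c(\beta)$.

*Proof.* Choose a deepest call $\alpha$ that $T$ follows. One exists because $T$ follows $\varepsilon_a$. The region $\mathrm{In}(\alpha)\subseteq C_a(T)$ is admissible, and
$$\rho_\beta(\mathrm{In}(\alpha))\le\rho_\beta(C_a(T))=w(T)-c(\beta)\le k-c(\beta).\tag{3}$$
So the call reports $S=N(R)$, where $R=\mathrm{cl}_\beta(\mathrm{In}(\alpha))$. Lemma 3(2) gives $R\subseteq\mathrm{cl}_\beta(C_a(T))=C_a(T)$. If $R=C_a(T)$, the first alternative holds.

Otherwise the first inequality in (3) is strict, again by Lemma 3(2). Then $w(S)<w(T)$ by Lemma 3(3). Since $\mathrm{In}(\alpha)\subseteq R\subseteq C_a(T)$, the region $R$ follows $\alpha$. By Lemma 2(2), $T$ follows a branch $\sigma$ of $R$ that properly extends $\alpha$. By the choice of $\alpha$, no call is made for $\sigma$. Hence $c(\sigma)>c(\beta)$. ∎

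### 4.4 PROOF OF THEOREM 1

The *seeds* of a family $\mathcal K$ of minimal separators are $\varepsilon_t$ and all branches of members of $\mathcal K$. The following lemma is the central step.

**Lemma 7.** Let $h\le k$ and $\mathcal K\subseteq\mathcal S_h$. Suppose that, for every seed $\beta$ of $\mathcal K$, each separator of weight at most $h$ reported by Search$(\beta)$ belongs to $\mathcal K$. Then $\mathcal K=\mathcal S_h$.

*Proof.* Suppose not. Consider the pairs $(\beta,T)$ in which $\beta$ is a seed and $T\in\mathcal S_h\setminus\mathcal K$ follows $\beta$. Such pairs exist, because every separator follows $\varepsilon_t$. Choose a pair that maximizes $c(\beta)$ and, subject to this, the length of $\beta$. Say that $\beta$ is a $b$-trace, and let $U=T^\beta$. By Lemma 4, $U\in\mathcal S_h$ and $U$ follows $\beta$.

*Case 1: $U\in\mathcal K$.* Then $U\ne T$, so Lemma 4 and Proposition 1 give $C_b(U)\subsetneq C_b(T)$. By Lemma 2(2), $T$ follows a branch $\sigma$ of $U$ that properly extends $\beta$. This branch is a seed, is longer than $\beta$, and has $c(\sigma)\ge c(\beta)$. The pair $(\sigma,T)$ contradicts our choice.

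*Case 2: $U\notin\mathcal K$.* By hypothesis, Search$(\beta)$ does not report $U$. Since $C_a(U)$ is a largest minimizer, it is its own closure, and so $U^\beta=U$. By Lemma 6, the search reports a separator $S$ with $w(S)<w(U)\le h$, and $U$ follows a branch $\sigma$ of $S$ with $c(\sigma)>c(\beta)$. Then $S\in\mathcal K$, so $\sigma$ is a seed. The pair $(\sigma,U)$ contradicts our choice. ∎

```
TwoSidedEnum(G, s, t, k):
1  M ← ∅;  Q ← empty priority queue, keyed by weight
2  Expand(ε_t)
3  while Q is not empty do
4      remove a lightest S from Q, and print S
5      for each branch β of S do Expand(β)

Expand(β):
6  for each T reported by Search(β) do
7      if T ∉ M then insert T into M and into Q
```
*Figure 2: Listing $\mathcal S_k$ by non-decreasing weight.*

*Proof of Theorem 1.* Apply the algorithm of Figure 2 to the graph of Proposition 2. It prints only members of $\mathcal S_k$, each at most once.

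Suppose that, at line 3, $Q$ has no member of weight at most $h$. Then every member of $M\cap\mathcal S_h$ has been printed, and its branches have been expanded. By Lemma 7, all of $\mathcal S_h$ has been printed. Taking $h=w(S)-1$ just before $S$ is removed proves the ranking. Taking $h=k$ at termination proves completeness.

By Lemma 2(1), a separator has at most two branches with any given value of $c$, one for each terminal. By Lemma 5, the searches in line 5 make at most
$$2\sum_{j=0}^{k-1}\binom{k+2}{j+1}\le 2^{k+3}$$
reports, and take time $O(2^k(n+m))$. The same bound covers line 2. We store $M$ as a binary trie of characteristic vectors, with $O(n)$ time per operation, and $Q$ as $k+1$ buckets. The delay is therefore $O(2^k(n+m))$. ∎

## 5 RANKED ENUMERATION BY PROXIMITY

The algorithm of Figure 2 moves toward both terminals, so its output need not respect $\prec$. We use it as a subroutine to compute successively larger initial parts of that order. Put $\Delta=2^k(n+m)$. A family $\mathcal D\subseteq\mathcal S_k$ is *down-closed* if $T\in\mathcal D$, $S\in\mathcal S_k$ and $S\prec T$ imply $S\in\mathcal D$.

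For a $t$-region $B$, let
$$\mathcal F(B)=\{T\in\mathcal S_k:T\cap B=\emptyset\}=\{T\in\mathcal S_k:B\subseteq C_t(T)\}.$$
This family is down-closed by Proposition 1. We can list it with delay $O(\Delta)$ by changing the weights in $B$ to $k+1$.

**Lemma 8.** Given $q\ge1$, one can compute in time $O(qk\Delta\log n)$ a down-closed family $\mathcal D$ such that $|\mathcal D|\le(k+1)q+1$, and either $|\mathcal D|>q$ or $\mathcal D=\mathcal S_k$.

*Proof.* Call $B$ *rich* if $|\mathcal F(B)|>q$. This is tested in time $O(q\Delta)$ by stopping the enumeration after $q+1$ outputs. If a region is not rich, neither is any region containing it. If $\{t\}$ is not rich, return $\mathcal F(\{t\})=\mathcal S_k$.

Otherwise we maintain a rich region $B$ and a set $W\subseteq N(B)$ such that $B\cup\{v\}$ is not rich for any $v\in W$. Initially $B=\{t\}$ and $W=\emptyset$. While $|W|\le k$ and $W\ne N(B)$, perform the following round.

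1. By a graph search from $B$, order the remaining vertices of the component of $t$ in $G-W$ as $v_1,\dots,v_p$, so that each $B_i=B\cup\{v_1,\dots,v_i\}$ is connected.
2. Find by binary search the largest $i\ge0$ for which $B_i$ is rich.
3. Replace $B$ by $B_i$. If $i<p$, add $v_{i+1}$ to $W$.

Each round preserves the invariant, and either enlarges $W$ or makes $W=N(B)$. So there are at most $k+1$ rounds, each with $O(\log n)$ tests.

At the end, at most one $T\in\mathcal F(B)$ contains $W$. Indeed, there is none if $|W|=k+1$. If $W=N(B)$, such a $T$ has $C_t(T)=B$, and so $T=W$. Every other member of $\mathcal F(B)$ lies in $\mathcal F(B\cup\{v\})$ for some $v\in W$. Thus $q<|\mathcal F(B)|\le(k+1)q+1$, and we list and return $\mathcal F(B)$. ∎

*Proof of Theorem 2.* Apply Lemma 8 for $q=1,2,4,\dots$, stopping after the first phase with $|\mathcal D|\le q$. In each phase, bucket-sort $\mathcal D$ by $|C_s(T)|$, and append to an output buffer those members that were never appended before. If $S\prec T$, then every family containing $T$ also contains $S$, and $|C_s(S)|<|C_s(T)|$. So $S$ is appended first.

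Let $\Gamma_k=k2^k(n+m)\log n$. Phase $q$ ends by time $O(q\Gamma_k)$. By then either more than $q$ separators have been appended, or all of them. Hence the $i$th separator is available by time $O(i\Gamma_k)$, and the computation ends by time $O((|\mathcal S_k|+1)\Gamma_k)$. Releasing one buffered set every $C\Gamma_k$ steps, for a sufficiently large constant $C$, gives delay $O(\Gamma_k)$. This buffering is standard [Capelli and Strozecki, 2019], and it completes the proof for the first order.

For the second order, run the same phases with the budgets $h=1,\dots,k$ in turn. From run $h$, pass to the buffer only the separators of weight exactly $h$. Suppose that the $i$th separator passed has weight $h$. Then $|\mathcal S_{h'}|<i$ for all $h'<h$, and this separator is among the first $i$ produced by run $h$. It is therefore available by time $O(i\sum_{h'\le h}\Gamma_{h'})=O(i\Gamma_k)$. All runs end by time $O((|\mathcal S_k|+1)\Gamma_k)$, so the same buffering applies. ∎

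## 6 CONCLUSION

We have reduced the exponential factor in the delay for listing cost-constrained minimal adjustment sets from $4^k$ to $2^k$. The bound is compatible with ranking by cost, by proximity to the outcome, or by both. The saving comes from letting the searches at the two terminals complete each other's work. We do not obtain polynomial delay, and we do not claim that the base 2 is optimal. We also leave open whether the factor $\log n$ in Theorem 2 can be removed, and whether the ranked results can be achieved in polynomial space.

# APPENDIX

## A LISTING IN POLYNOMIAL SPACE

We use reverse search [Avis and Fukuda, 1996]. The dictionary $M$ is replaced by a rule that assigns to each separator the single call responsible for it.

For $T\in\mathcal S_k$ and $b\in\{s,t\}$, let
$$\ell_b(T)=\max\{c(\pi):\pi\text{ is a $b$-trace followed by }T,\ w(T^\pi)<w(T)\},$$
where $\max\emptyset=-1$. The *leading terminal* of $T$ is $t$ if $\ell_t(T)\ge\ell_s(T)$, and $s$ otherwise. Let $b$ be the leading terminal. We define the *parent* and the *seed* of $T$ as follows.

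- Suppose that $T^\pi=T$ for every $b$-trace $\pi$ followed by $T$. Then $\ell_s(T)=\ell_t(T)=-1$, so $b=t$. The parent is an artificial root $\bot$, and the seed is $\varepsilon_t$.
- Otherwise, let $\pi$ be the longest $b$-trace followed by $T$ with $T^\pi\ne T$. The parent is $T^\pi$. Since $C_b(T^\pi)\subsetneq C_b(T)$, Lemma 2 shows that $T$ follows a unique branch of $C_b(T^\pi)$, and that this branch properly extends $\pi$. It is the seed.

Both are computed from $T$ with $O(n)$ closure computations. In either case the seed $\beta$ satisfies
$$T^\beta=T\qquad\text{and}\qquad c(\beta)\ge\ell_b(T)\ge\ell_a(T).\tag{4}$$
In the second case, this holds because $\pi$ is longest: every trace counted in $\ell_b(T)$ is a prefix of $\pi$.

**Lemma 9.** If $\beta$ is the seed of $T$, then Search$(\beta)$ reports $T$ in exactly one call that $T$ follows.

*Proof.* By (4), Lemma 6 applies. Suppose that its second alternative holds, with separator $S$ and branch $\sigma$. Let $\tau$ be $\sigma$ without its last decision. Both $S$ and $T$ follow $\tau$, and $c(\tau)=c(\sigma)$. The region $C_b(S)$ is $\tau$-admissible, and it contains $C_b(T)$ by Proposition 1. Lemma 4 gives $w(T^\tau)\le w(S)<w(T)$. Hence $\ell_a(T)\ge c(\sigma)>c(\beta)$, contradicting (4). So the first alternative holds.

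By Lemma 2(1), the calls that $T$ follows form a path in the recursion tree. The value $f_\beta(R)$ strictly increases along this path, so only one of these calls reports $T$. ∎

**Lemma 10.** From every $T\in\mathcal S_k$, the sequence of parents reaches $\bot$ within $O(k^2n)$ steps.

*Proof.* Associate with $T$, whose leading terminal is $b$, the tuple
$$\big(w(T),\ -\ell_b(T),\ \mathbf 1[b=s],\ |C_b(T)|\big).$$
There are $O(k^2n)$ possible tuples. We show that a parent $S=T^\pi$ has a lexicographically smaller tuple than $T$. By Lemma 4 we may assume that $w(S)=w(T)$.

We first claim that $\ell_b(S)\ge\ell_b(T)$. This is trivial if $\ell_b(T)=-1$. Otherwise, let $\tau$ attain $\ell_b(T)$. It is a prefix of $\pi$, so $S$ follows $\tau$. Put $R_1=C_a(T^\tau)$ and $R_2=C_a(S)$. The component of $a$ in $G[R_1\cap R_2]$ is $\pi$-admissible and contains $C_a(T)$, and its neighborhood lies in $N(R_1\cap R_2)$. By Lemma 4, $w(N(R_1\cap R_2))\ge w(S)$. Now (1) gives
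$$w(N(R_1\cup R_2))\le w(T^\tau)<w(T)=w(S).$$
The region $R_1\cup R_2$ is $\tau$-admissible and contains $C_a(S)$. Hence $w(S^\tau)<w(S)$, which proves the claim.

The second coordinate therefore does not increase. If it stays the same and $b=t$, the claim shows that $t$ also leads for $S$. So in the event of a tie in the first two coordinates, the third does not increase. If the third also stays the same, the fourth decreases, because $C_b(S)\subsetneq C_b(T)$. ∎

*Proof of Theorem 3.* By Lemma 10, the parent relation is a tree on $\mathcal S_k\cup\{\bot\}$ of depth $O(k^2n)$. Traverse it depth first, printing each separator on arrival. To generate the children of $S$, run Search$(\beta)$ for each branch $\beta$ of $S$, or for $\beta=\varepsilon_t$ if $S=\bot$. Accept a separator $T$ reported in a call $\alpha$ exactly when its parent is $S$, its seed is $\beta$, and it follows $\alpha$. By Lemma 9, each child is accepted once. The search is suspended while that child is visited.

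At any time there are $O(k^2n)$ suspended searches, each of recursion depth $O(k)$, so the space is polynomial in $n+k$. By Lemma 5, the total work at one tree node is $2^k(n+k)^{O(1)}$. Between two outputs, work is done only at the last printed node and its ancestors. This gives the stated delay. ∎

## B LISTING THE PARETO FRONTIER

Under Proposition 2, the Pareto-optimal sets correspond to the *important* separators. These are the minimal separators $T$ for which no $S\prec T$ has $w(S)\le w(T)$. By Proposition 1 and Lemmas 3 and 4, this is equivalent to $T^{\varepsilon_s}=T$.

*Proof of Theorem 4.* Run Search$(\varepsilon_s)$ without the condition $c(\sigma)\le c(\beta)$. This is a form of the classical branching for important separators. Say that a call $\alpha$ is *productive* if it reaches line 3 and its region $R$ follows $\alpha$. Only productive calls have children, because every proper prefix of a branch of $R$ is followed by $R$.

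Every reported separator is important, since its region is its own closure. Without the truncation, the proof of Lemma 6 shows that every important $T\in\mathcal S_k$ is reported in a productive call. That call is unique, by the last paragraph of the proof of Lemma 9.

Since $\mathrm{Cut}(\varepsilon_s)=\emptyset$, a productive call $\alpha$ reports a separator of weight $d(\alpha)$, in the notation of Lemma 5. This weight strictly increases from parent to child. Keep the productive calls, together with their flows, in buckets indexed by weight. Repeatedly remove a lightest call, print its separator, and evaluate its at most $k$ children, inserting the productive ones. The output is sorted by weight, and the delay is $O(k^2(n+m))$.

For the total time, use the tokens of Lemma 5, and prepend $1^{d_0}$ to each word (2). Lemma 2(1) gives $c_i<d_{i-1}$, so no prefix of the resulting word has more zeros than ones. The word ends with a one and has at most $k+1$ ones. Appending zeros until it is balanced maps the tokens injectively to Dyck words of length at most $2(k+1)$. Their number is at most
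$$\sum_{i=1}^{k+1}\frac1{i+1}\binom{2i}{i}=O(4^kk^{-3/2}).$$
Each token accounts for time $O(n+m)$, and the root call takes time $O(k(n+m))$. ∎
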